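\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cl}{\operatorname{clip}}

\title{Risk-Monotonicity in Statistical Learning with Unbounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner is risk-monotonic in high probability if, outside an event of probability $\delta$, its population risk never increases as data arrive. Mhammedi (2021) constructed such learners for bounded losses and asked whether boundedness can be removed. We remove it in two settings. When loss differences have a known $p$-th moment bound for some $p>1$, we give a monotonic wrapper for any base algorithm. Its guarantee is stronger than the original one even for bounded losses. For exp-concave losses, including the log-loss with unbounded density ratios, we need no tail condition at all. Our monotonic learner competes with every posterior $Q$ at the rate $(\KL(Q\|P_0)+1)\ln(\ln n/\delta)/n$, and neither logarithmic factor can be dropped. We also show that monotonicity can be costly. With two hypotheses and a variance bound, it slows a rate of $1/n$ to $1/\sqrt n$. With only a first moment bound, it rules out consistency.
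\end{abstract}

\section{Introduction}
More data can make a learning algorithm worse. This happens even to the Empirical Risk Minimizer (ERM) on very simple problems \cite{loog}, which led Viering, Mey and Loog \cite{open} to ask how it can be prevented.

Mhammedi \cite{mh} gave a general answer for losses in $[0,1]$. Given a prior $P_0$ and a base algorithm $\B$, his wrapper outputs distributions $P_n$ over hypotheses. With probability $1-\delta$, their risk is non-increasing after a burn-in period. Under a Bernstein condition with exponent $\beta$, their excess risk $\Delta(P_n)$ also satisfies, with probability $1-2\delta$,
\begin{equation}\label{eq:old}
\Delta(P_n)\le 3\Delta(\B(Z_{1:n}))+O\left(\frac{\KL(\B(Z_{1:n})\|P_0)+\KL(P_{n-1}\|P_0)+\ln(\ln n/\delta)}{n}\right)^{\frac1{2-\beta}}.
\end{equation}
The base algorithm must keep $\KL(\B(Z_{1:n})\|P_0)$ below a small multiple of $n$. The boundedness assumption excludes heavy-tailed regression and prediction under the log-loss, and \cite[Section 5]{mh} leaves the following problem open:
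\[
\text{\emph{Is risk monotonicity achievable when the loss is unbounded?}}
\]

\paragraph{Contributions.} We answer this question for the same notion of monotonicity and the same non-i.i.d.\ processes as in \cite{mh}. Our algorithms are monotonic from the first sample.

Theorem \ref{thm:moment} replaces boundedness by a $p$-th moment bound on loss differences, for any $p>1$. Already for bounded losses, it improves \eqref{eq:old} in several ways. The term $\KL(P_{n-1}\|P_0)$, the burn-in and the restriction on $\B$ disappear. The bound holds against all posteriors at once. It holds without any KL term against $\B$ trained on a constant fraction of the data. The wrapper calls $\B$ only $O(\ln n)$ times, compared with $n$ times in \cite{mh}.

Theorem \ref{thm:exp} covers non-negative exp-concave losses with no tail, Bernstein or well-specification assumption. The loss may even take the value $+\infty$. The learner is monotonic and satisfies an oracle inequality with leading constant one and remainder of order $(\KL(Q\|P_0)+1)\ln(\ln n/\delta)/n$.

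Theorems \ref{thm:price} and \ref{thm:logloss} give lower bounds. The condition $p>1$ is necessary. The term $(\ln(1/\delta)/n)^{1-1/p}$ in our first bound is forced by monotonicity, even on problems where ERM has rate $1/n$. For bounded losses, monotonicity forces a factor $\sqrt{\ln\ln n}$. In our second bound, the product of the KL term with $\ln\ln n$ is necessary for every learner.

\paragraph{Approach Overview.} As in \cite{making,mh}, we keep an incumbent and change it only when a test certifies an improvement. Under a moment bound, truncation gives a valid test, and we use it in a small tournament between the incumbent and a few proposals.

Without a moment bound there is a new obstacle. The incumbent may have a large risk because of an event too rare to appear in the sample. No test can then detect that a proposal is better, however good the proposal is. The learner must therefore avoid ever acquiring such an incumbent. We build proposals whose risk bound \emph{improves} as their worst-case loss relative to a comparator $Q$ grows (Theorem \ref{thm:tradeoff}). This lets us maintain a dichotomy. Either the incumbent's loss exceeds that of $Q$ by $O(\KL(Q\|P_0)+1)$ at every point, so that the test has power, or the incumbent is already as good as $Q$ and remains so by monotonicity.

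\paragraph{Related Works.} The closest work is \cite{mh}, which was preceded by the hold-out wrappers of \cite{making} for classification. Pestov \cite{pestov} and Bousquet et al.\ \cite{bousquet} obtained monotonicity of the \emph{expected} 0-1 risk, also by working in growing epochs. That notion concerns the average over samples and does not control an individual run.

For exp-concave losses, van der Hoeven, Zhivotovskiy and Cesa-Bianchi \cite{hzc} proved high-probability oracle inequalities when loss differences are bounded. We use their device of comparing a predictor with a midpoint. For $M$ densities with unbounded ratios, Compton et al.\ \cite{compton} identified the optimal rate $\ln M\ln(1/\delta)/n$ in the well-specified case, and treated misspecification with extra logarithmic factors. These results concern one sample size and give no monotonicity.

Our proposals are generated by variants of Prod \cite{prod} and Soft-Bayes \cite{softbayes}, with a prior on learning rates as in \cite{squint}. Our tests are betting tests \cite{wsr}. Truncation and pairwise tournaments are standard tools for heavy tails \cite{catoni,lm}. The lower bounds adapt the contamination argument of \cite{bs,dllo}, the sequential testing argument of \cite{farrell}, and the missing-mass construction of \cite{mourtada}.

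\paragraph{Outline.} Section \ref{sec:prelim} gives the setting. Section \ref{sec:ineq} states the inequalities behind our algorithms, and Section \ref{sec:main} states the main results. Section \ref{sec:disc} lists what remains open. The proofs are in Appendices \ref{app:tech}--\ref{app:lower}.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Setting and Notation.} Let $\cZ$ be a standard Borel space, $\cH$ a measurable hypothesis space, and $\ell:\cH\times\cZ\to[0,\infty]$ a jointly measurable loss. We write $\cP(\cH)$ for the probability measures on $\cH$ and fix a prior $P_0\in\cP(\cH)$. Let $D_t$ be the conditional law of the sample $Z_t$ given $Z_{1:t-1}$, and let $\E_{t-1}$ be the corresponding conditional expectation. The following assumption from \cite{mh} is in force throughout. It holds for i.i.d.\ data.

\begin{assumption}[Process]\label{as:process}
There is a measurable $L:\cH\to[0,\infty]$ such that, almost surely, $\int\ell(h,z)D_t(dz)=L(h)$ for all $h\in\cH$ and $t\ge1$.
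\end{assumption}

For $Q\in\cP(\cH)$, put $\ell(Q,z)=\E_{Q(h)}[\ell(h,z)]$, $L(Q)=\E_{Q(h)}[L(h)]$ and $\Delta(Q)=L(Q)-\inf_hL(h)$. A learner is a measurable map $\A$ from finite samples, including the empty one, to $\cP(\cH)$. We identify a hypothesis with its point mass.

\begin{definition}[Risk Monotonicity \cite{mh}]
A learner $\A$ is $(\delta,N)$-risk-monotonic if, with probability at least $1-\delta$, we have $L(\A(Z_{1:t}))\le L(\A(Z_{1:t-1}))$ for all $t\ge N$.
\end{definition}

\begin{definition}[Bernstein Condition]
Let $\beta\in[0,1]$ and $B\ge1$. The $(\beta,B)$-Bernstein condition holds if $L$ has a minimizer $h_\star$ such that, almost surely, $\int(\ell(h,z)-\ell(h_\star,z))^2D_t(dz)\le B\Delta(h)^\beta$ for all $h$ and $t$. Here $0^0=1$.
\end{definition}

We replace boundedness by either one of the next two assumptions. In both, other constants are handled by rescaling $\ell$.

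\begin{assumption}[Moments]\label{as:moment}
The functions $\ell$ and $L$ are finite. For a known $p\in(1,\infty]$, almost surely, $\|\ell(h,\cdot)-\ell(h',\cdot)\|_{L^p(D_t)}\le1$ for all $h,h'\in\cH$ and $t\ge1$.
\end{assumption}

Losses in $[0,1]$ satisfy this with $p=\infty$. We use the convention $x^\infty=0$ for $0\le x<1$.

\begin{assumption}[Exp-concavity]\label{as:exp}
The set $\cH$ is convex, and every $P\in\cP(\cH)$ has a mean $h_P\in\cH$ that depends measurably on $P$. For all $P$ and $z$, we have $e^{-\ell(h_P,z)}\ge\E_{P(h)}[e^{-\ell(h,z)}]$.
\end{assumption}

Under this assumption, $\ell(\cdot,z)$ and $L$ are convex. The main example is the log-loss of mixtures. For arbitrary densities $p_1,\dots,p_M$, take $\cH$ to be the simplex and
\begin{equation}\label{eq:logloss}
\ell(w,z)=-\ln\frac{\sum_iw_ip_i(z)}{\max_ip_i(z)},
\end{equation}
with $0/0=1$. The log-loss of mixtures of any family of probabilistic classifiers is another example.

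\paragraph{Additional useful definitions.} Fix $\delta\in(0,1)$. We write
\[
\Lambda_n=1+\ln\ln(3n)+\ln\frac1\delta,\qquad u_k=\ln\frac{10k^5}{\delta},\qquad \cl_b(x)=\min\{b,\max\{x,-2\}\}.
\]
If $n\ge(3/2)^k/2$, then $k\le2.5\ln(3n)$, and hence
\begin{equation}\label{eq:uk}
1\le u_k\le7\Lambda_n.
\end{equation}

\section{New (PAC-Bayesian) Online-to-Batch Inequalities}\label{sec:ineq}
In this section, $u\ge1$ and $Z_1,\dots,Z_m$ is a relabelled block of consecutive samples. Probabilities are conditional on the data that precede the block.

\paragraph{Losses with a moment bound.} Let $[y]$ be the projection of $y\in\mathbb R$ onto $[-1/2,1/2]$. For $0<\eta\le1/4$, define
\[
G_\eta(P,P';z)=\E_{P(h),P'(h')}\big[\,[\eta(\ell(h,z)-\ell(h',z))]\,\big],\qquad
T_\eta(P,P')=\sum_{t=1}^m\ln\big(1+G_\eta(P,P';Z_t)\big).
\]
Large values of $T_\eta(P,P')$ are evidence that $P'$ is better than $P$. The same quantities generate proposals. Starting from a prior $w_1=\pi$, set
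\begin{equation}\label{eq:prod}
w_{t+1}(dh)=\big(1+G_\eta(w_t,h;Z_t)\big)w_t(dh),\qquad R_\eta=\frac1m\sum_{t=1}^mw_t.
\end{equation}
Each $w_t$ is a probability measure, since $G_\eta(w_t,w_t;z)=0$ by antisymmetry.

\begin{proposition}\label{prop:trunc}
Suppose that Assumption \ref{as:moment} holds, and let $P,P',\pi$ be fixed before the block. Each of the following holds with probability at least $1-e^{-u}$:
\begin{align}
T_\eta(P,P')&\le m\eta\,(L(P)-L(P'))+u+m(2\eta)^p,\label{eq:sound}\\
T_\eta(P,P')&\ge m\eta\,(L(P)-L(P'))-u-2m\eta^qV(P,P'),\label{eq:power}\\
\forall Q,\quad L(R_\eta)-L(Q)&\le\frac{2\KL(Q\|\pi)+u}{m\eta}+2\eta^{q-1}V(R_\eta,Q).\label{eq:propose}
\end{align}
Here $q=\min\{p,2\}$ and $V\equiv1$. Under the $(\beta,B)$-Bernstein condition, the inequalities also hold, on the same events, with $q=2$ and $V(P,P')=2B(\Delta(P)^\beta+\Delta(P')^\beta)$.
\end{proposition}

\paragraph{Exp-concave losses.} The usual online-to-batch argument bounds the risk of an average by the average of the risks. For exp-concave losses, each term on the right can be clipped at a level determined by the average predictor alone.

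\begin{proposition}[Clipped Jensen Inequality]\label{prop:jensen}
Suppose that Assumption \ref{as:exp} holds. Let $\bar g=\sum_{t=1}^m\alpha_tg_t$ be a convex combination of hypotheses, which may depend on all the data. If $L(Q)<\infty$, $b\ge1$ and $\ell(\bar g,\cdot)\le\ell(Q,\cdot)+b-1$, then
\[
L(\bar g)-L(Q)\le\sum_{t=1}^m\alpha_t\int\min\{b,\ \ell(g_t,z)-\ell(Q,z)\}\,D_t(dz).
\]
\end{proposition}

We apply this to the following procedure. It uses the decreasing weights $c_t=(m+1-t)/m$, whose sum is $\Gamma=(m+1)/2$.

\begin{algo}[Proposals for Exp-concave Losses]\label{alg:prop}
For $j\ge1$, let $\eta_j=2^{-j}/u$ and $W_1(dh,j)=2^{-j}P_0(dh)$. For $t=1,\dots,m$:
\begin{enumerate}
\item Let $\mu_t\in\cP(\cH)$ be proportional to $\sum_j\eta_jW_t(\cdot,j)$, and set $g_t=h_{\mu_t}$.
\item Set $\rho_t(h)=e^{-\ell(h,Z_t)}/\E_{\mu_t(h')}[e^{-\ell(h',Z_t)}]$, or $\rho_t\equiv1$ if the denominator is zero.
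\item Set $W_{t+1}(dh,j)=(1-\eta_j+\eta_j\rho_t(h))\,W_t(dh,j)$.
\end{enumerate}
Return $g_1,\dots,g_m$ and $\bar g=\sum_tc_tg_t/\Gamma$.
\end{algo}

\begin{theorem}[Risk versus Worst-case Loss]\label{thm:tradeoff}
Suppose that Assumption \ref{as:exp} holds. Fix $Q$ with $L(Q)<\infty$ and a finite $\kappa\ge\KL(Q\|P_0)+1$. With probability at least $1-2e^{-u}$, there is an integer $J\ge1$ such that
\begin{align}
\ell(\bar g,z)&\le\ell(Q,z)+5J\kappa-1\quad\text{for all }z\in\cZ,\label{eq:sup}\\
L(\bar g)&\le L(Q)+\big(3+40J^2-2^{J-1}\big)\frac{u\kappa}{\Gamma}.\label{eq:risk}
\end{align}
On the same event,
\begin{equation}\label{eq:aux}
\sum_{t=1}^mc_t\,\E_{t-1}\big[\cl_{100\kappa}(\ell(g_t,Z_t)-\ell(Q,Z_t))\big]\le16002\,u\kappa.
\end{equation}
\end{theorem}

The term $-2^{J-1}$ is the one we need for monotonicity. It says that if $\bar g$ is much worse than $Q$ at some point, then its risk is below that of $Q$ by a large margin.

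\section{Risk Monotonicity with Unbounded Losses}\label{sec:main}
Both algorithms below split the data into consecutive epochs. At time $n$ they output the incumbent of the last completed epoch.

\subsection{A Wrapper under a Moment Bound}
\begin{algo}[Risk-Monotonic Wrapper]\label{alg:moment}
The initial incumbent is $P_0$. Epoch $k\ge1$ consists of the $2^k$ samples that follow $Z_{1:2^k-2}$. Split it into two blocks of size $m=2^{k-1}$. Let $u=u_k$ and $\mathcal G_k=\{2^{-5},2^{-6},\dots,2^{-k-4}\}$.
\begin{enumerate}
\item Set $\pi=(P_0+\B(Z_{1:2^k-2}))/2$. On the first block, compute $R_\eta$ from \eqref{eq:prod} for every $\eta\in\mathcal G_k$. These $k$ distributions and the incumbent are the candidates.
\item Say that $P'$ \emph{beats} $P$ if, on the second block, $T_\eta(P,P')>u+m(2\eta)^p$ for some $\eta\in\mathcal G_k$.
\item Repeat at most $k$ times: if some candidate beats the incumbent, make the first such candidate the incumbent.
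\end{enumerate}
\end{algo}

If $k$ is the last epoch completed by time $n$, put $s(n)=2^k-2$, and put $s(1)=0$. Then $(n-5)/4\le s(n)\le n/2$. Define
\[
\epsilon_n(Q)=\frac{\min\{\KL(Q\|P_0),\ \KL(Q\|\B(Z_{1:s(n)}))\}+\Lambda_n}{n}.
\]

\begin{theorem}[Risk Monotonicity under a Moment Bound]\label{thm:moment}
There is a universal constant $C$ with the following property. Under Assumption \ref{as:moment} and for any base algorithm $\B$, with probability at least $1-\delta$, the outputs $(P_n)$ of Algorithm \ref{alg:moment} satisfy, for all $n\ge1$ and $Q\in\cP(\cH)$:
\begin{enumerate}
\item[(i)] $L(P_n)\le L(P_{n-1})$;
\item[(ii)] $L(P_n)\le L(Q)+C\,\epsilon_n(Q)^{1-1/\min\{p,2\}}$;
\item[(iii)] if the $(\beta,B)$-Bernstein condition holds, then
\[
L(P_n)\le L(Q)+C\left(\sqrt{B\Delta(Q)^\beta\epsilon_n(Q)}+(B\epsilon_n(Q))^{\frac1{2-\beta}}+\Big(\frac{\Lambda_n}{n}\Big)^{1-\frac1p}\right).
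\]
\end{enumerate}
Moreover, (ii) and (iii) hold almost surely for all sufficiently large $n$.
\end{theorem}

The algorithm does not need to know $\beta$ or $B$. The choice $Q=\B(Z_{1:s(n)})$ gives $\epsilon_n(Q)=\Lambda_n/n$. Hence the wrapper is consistent, meaning that $\Delta(P_n)\to0$ in probability, whenever $\B$ is. This includes deterministic base algorithms on continuous classes.

\begin{corollary}[Risk Decomposition]\label{cor:decomp}
In the setting of Theorem \ref{thm:moment}(iii), suppose that $1-1/p\ge1/(2-\beta)$, as is always the case for $p=\infty$. On the same event, for a universal constant $C'$ and all $n$, $Q$ and $\gamma\in(0,1]$,
\[
\Delta(P_n)\le(1+\gamma)\Delta(Q)+\frac{C'}{\gamma}\,(B\epsilon_n(Q))^{\frac1{2-\beta}}.
\]
\end{corollary}

Taking $Q=\B(Z_{1:n})$ gives \eqref{eq:old} for every $n$ and every $\B$, without the term $\KL(P_{n-1}\|P_0)$.

\subsection{Exp-concave Losses without Tail Conditions}
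\begin{algo}[Risk-Monotonic Learner for Exp-concave Losses]\label{alg:exp}
The initial incumbent is $f_0=h_{P_0}$. Epoch $k\ge1$ consists of the next $m=\lfloor(3/2)^k\rfloor$ samples, relabelled $Z_1,\dots,Z_m$. Let $u=u_k$ and $f=f_{k-1}$.
\begin{enumerate}
\item Run Algorithm \ref{alg:prop} on the epoch to obtain $g_1,\dots,g_m$ and $\bar g$.
\item Set $Y_t=\ell(f,Z_t)-\ell((f+g_t)/2,Z_t)$, or $Y_t=0$ if $\ell(f,Z_t)=\infty$. Define
\[
F(\lambda)=\sum_{t=1}^m\ln(1+2\lambda c_tY_t),\qquad 0\le\lambda\le1/8.
\]
\item If $\sup_\lambda F(\lambda)>2u$, set $f_k=(f+\bar g)/2$. Otherwise, set $f_k=f$.
\end{enumerate}
\end{algo}

Exp-concavity gives $Y_t\ge-\ln2$, so $F$ is well defined.

\begin{theorem}[Risk Monotonicity for Exp-concave Losses]\label{thm:exp}
There is a universal constant $C$ with the following property. Under Assumption \ref{as:exp}, with probability at least $1-\delta$, the outputs $(\hat h_n)$ of Algorithm \ref{alg:exp} satisfy, for all $n\ge1$,
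\[
L(\hat h_n)\le L(\hat h_{n-1})\qquad\text{and}\qquad
L(\hat h_n)\le\inf_{Q\in\cP(\cH)}\left\{L(Q)+C\,\frac{(\KL(Q\|P_0)+1)\,\Lambda_n}{n}\right\}.
\]
\end{theorem}

The infimum covers $Q=\B(Z_{1:n})$ for every base algorithm $\B$. As an example, consider \eqref{eq:logloss} with the uniform prior on the vertices and i.i.d.\ data from any density $p^\star$. With probability at least $1-\delta$, the resulting mixtures $\hat p_n$ satisfy, for all $n\geq 1$,
\[
\KL(p^\star\|\hat p_n)\le\min\left\{\KL(p^\star\|\hat p_{n-1}),\ \min_i\KL(p^\star\|p_i)+\frac{C\ln(eM)\,\Lambda_n}{n}\right\}.
\]
The densities $p_i$ may have different supports, and $p^\star$ need not be a mixture of them.

\subsection{The Price of Monotonicity}
Let $\cH=\{-1,+1\}$, $\cZ=\mathbb R$ and $\ell(\sigma,z)=\max\{0,-\sigma z\}$, with i.i.d.\ data. Since $\ell(-1,z)-\ell(+1,z)=z$, the better hypothesis is the sign of $\E Z$, and the other has excess risk $|\E Z|$.

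\begin{theorem}[Lower Bounds for Monotonic Learners]\label{thm:price}
In this problem, let $\delta\le1/16$ and $N\ge1$.
\begin{enumerate}
\item[(a)] Let $1\le p<\infty$, and let $\A$ be $(\delta,N)$-risk-monotonic for every law with $\E|Z|^p\le1$. For every $n\ge N$, there is a law on $[-1,1]$ that satisfies the $(1,1)$-Bernstein condition and under which, with probability at least $3/4$,
\[
\Delta(\A(Z_{1:n}))\ge\frac18\min\left\{\frac1{8N},\ \Big(\frac{\ln(1/(8\delta))}{n}\Big)^{1-\frac1p}\right\}.
\]
For $p=1$ the law does not depend on $n$, so $\A$ is inconsistent.
\item[(b)] Let $\A$ be $(\delta,N)$-risk-monotonic for every law on $\{-1,+1\}$. For infinitely many $n$, there is such a law under which $\Delta(\A(Z_{1:n}))\ge\frac14\sqrt{\ln\ln n/n}$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

ERM pays neither price. Under the $(1,1)$-Bernstein condition, Chebyshev's inequality bounds its expected excess risk by $1/n$. For $|Z|\le1$ and $\theta=\E Z$, Hoeffding's lemma shows that $\exp(-\theta\sum_{t\le n}Z_t+n\theta^2/2)$ is a supermartingale. By Ville's inequality, with probability $1-\delta$ the excess risk of ERM is then at most $\sqrt{2\ln(1/\delta)/n}$ for all $n$ at once.

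We turn to Theorem \ref{thm:exp}. The product of the KL term with $\ln(1/\delta)$ is known to be necessary. For $M,n\ge2$ and $e^{-n}<\delta<e^{-1}$, the best KL risk guarantee at confidence $1-\delta$ for well-specified dictionaries of $M$ densities is of order $\ln M\ln(1/\delta)/n$; see \cite[Section 1.1]{compton} and \cite{mourtada}. The next result shows that the product with $\ln\ln n$ is also necessary.

\begin{theorem}[Lower Bound for the Log-loss]\label{thm:logloss}
Let $\cH$ be the set of probability mass functions on a countably infinite set, with $\ell(h,z)=-\ln h(z)$. There is a prior $P_0$ such that, for every learner $\A$, some i.i.d.\ process has the following property. Almost surely, for infinitely many $n$, there is a $Q$ with finite risk and $n^{1/4}\ln2\le\KL(Q\|P_0)<\infty$ such that
\[
L(\A(Z_{1:n}))\ge L(Q)+\frac{(\KL(Q\|P_0)+1)\ln\ln n}{48\,n}.
\]
\end{theorem}

\section{Discussion and Future Work}\label{sec:disc}
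Risk monotonicity in high probability does not require a bounded loss. A known moment bound of any order above one suffices, and so does exp-concavity alone. In the first case, monotonicity can change the exponent of the rate. In the second, our monotonic learner has a time-uniform oracle inequality whose logarithmic factors no learner can avoid in general.

Some gaps remain. We prove that the factor $\ln\ln n$ in Theorem \ref{thm:moment} is necessary only in the Bernstein term with $\beta=0$. Theorem \ref{thm:logloss} uses an infinite dictionary, so that factor may be removable for finite ones. Theorem \ref{thm:exp} needs a fixed prior, whereas Theorem \ref{thm:moment} allows a data-dependent one. We have not optimized constants, and we assume exact integration over $\cH$. Finally, our results concern individual runs and do not imply monotonicity of the expected risk.

\appendix
\section{Technical Results}\label{app:tech}
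We use the classical change of measure inequality $\E_Q[X]\le\KL(Q\|P)+\ln\E_P[e^X]$. Under Assumption \ref{as:exp}, it gives
\begin{equation}\label{eq:dv}
\ell(h_P,z)\le-\ln\E_{P(h)}[e^{-\ell(h,z)}]\le\ell(Q,z)+\KL(Q\|P).
\end{equation}
The next lemma is also standard.

\begin{lemma}\label{lem:mart}
Let $U_1,\dots,U_m$ be adapted, positive, and have finite conditional means. With probability at least $1-e^{-u}$,
\[
\sum_t\big(\ln U_t+1-\E_{t-1}U_t\big)\le u.
\]
Suppose instead that $U_t=U_t(h)\in[1/2,2]$ depends measurably on $h$, and that $\pi$ is fixed in advance. With the same probability, the $Q$-average of the left side is at most $\KL(Q\|\pi)+u$ for all $Q$.
\end{lemma}
\begin{proof}
Since $ae^{1-a}\le1$, the product $\prod_tU_te^{1-\E_{t-1}U_t}$ has expectation at most one. Markov's inequality gives the first claim. For the second, apply Markov's inequality to the $\pi$-average of the product, and then change measure.
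\end{proof}

\begin{lemma}\label{lem:trunc}
For $y\in\mathbb R$, $1\le p<\infty$ and $1\le q\le2$,
\[
[y]\le y+(2|y|)^p\qquad\text{and}\qquad\frac{[y]}{1+[y]}\ge y-2|y|^q.
\]
\end{lemma}
\begin{proof}
The first claim only needs checking for $y<-1/2$, where $[y]-y\le|y|\le(2|y|)^p$. For the second, it suffices to prove the lower bound $y-2\min\{y^2,|y|\}$. If $|y|\le1/2$, then $y/(1+y)=y-y^2/(1+y)\ge y-2y^2$. If $y>1/2$, the left side is $1/3$ and the bound is negative. If $y<-1/2$, the left side is $-1$ and the bound is at most $-1$.
\end{proof}

Let $\psi(x)=2\ln((1+e^x)/2)$. This function is convex, increasing, and at least $-2\ln2$.

\begin{lemma}\label{lem:psi}
For $b\ge1$, $0<\lambda\le1/(8b)$ and $x\in\mathbb R$,
\[
e^{-\lambda\psi(x)}\le\frac1{1+\lambda\psi(x)}\le1-\lambda\cl_b(x).
\]
\end{lemma}
\begin{proof}
We have $1+\lambda\psi(x)>0$, so the first inequality follows from $e^y\ge1+y$. The second is equivalent to $\psi(x)\ge c/(1-\lambda c)$, where $c=\cl_b(x)$.

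On $[-2,b]$, both sides vanish at zero, and their derivatives are $2/(1+e^{-x})$ and $(1-\lambda x)^{-2}$. For $0\le x\le b$, we have $4\lambda(1+x)\le1$, and so
\[
(1-\lambda x)^2\ge1-2\lambda x\ge1-\frac{x}{2(1+x)}\ge\frac{1+e^{-x}}2.
\]
For $x\le0$, we have $(1-\lambda x)^2\le(1+|x|/8)^2\le(1+e^{-x})/2$. Integrating from zero proves the claim on $[-2,b]$. For $x>b$, use that $\psi$ is increasing. For $x<-2$, use $\psi(x)\ge-2\ln2\ge-8/5\ge-2/(1+2\lambda)$.
\end{proof}

\section{Proofs of the New Online-to-Batch Inequalities}
\begin{proof}[\bf Proof of Proposition \ref{prop:trunc}]
Write $G_t=G_\eta(P,P';Z_t)$. Lemma \ref{lem:trunc} and Assumption \ref{as:moment} give
\[
\E_{t-1}G_t\le\eta(L(P)-L(P'))+(2\eta)^p.
\]
For $p=\infty$, this holds because no truncation occurs. Lemma \ref{lem:mart} with $U_t=1+G_t$ now gives \eqref{eq:sound}.

For either choice of $(q,V)$, we have
\[
\E_{P(h),P'(h')}\E_{t-1}|\ell(h,Z_t)-\ell(h',Z_t)|^q\le V(P,P').
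\]
In the Bernstein case, this follows by inserting $\ell(h_\star,Z_t)$ and using the concavity of $x\mapsto x^\beta$. Since $x\mapsto x/(1+x)$ is concave, Lemma \ref{lem:trunc} yields
\begin{equation}\label{eq:drift}
\E_{t-1}\left[\frac{G_t}{1+G_t}\right]\ge\eta(L(P)-L(P'))-2\eta^qV(P,P').
\end{equation}
Lemma \ref{lem:mart} with $U_t=1/(1+G_t)$ gives \eqref{eq:power}.

Finally, let $G_t(h)=G_\eta(w_t,h;Z_t)$. For any $Q$ with $\KL(Q\|\pi)<\infty$,
\[
\E_{Q(h)}\sum_t\ln(1+G_t(h))=\KL(Q\|\pi)-\KL(Q\|w_{m+1})\le\KL(Q\|\pi).
\]
The second part of Lemma \ref{lem:mart}, with $U_t(h)=1/(1+G_t(h))$, therefore gives
\[
\sum_t\E_{Q(h)}\E_{t-1}\left[\frac{G_t(h)}{1+G_t(h)}\right]\le2\KL(Q\|\pi)+u\quad\text{for all }Q.
\]
Since $w_t$ is predictable, we may apply \eqref{eq:drift} to the pair $(w_t,h)$. Dividing by $m\eta$ and using the concavity of $V$ in each argument proves \eqref{eq:propose}.
\end{proof}

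\begin{proof}[\bf Proof of Proposition \ref{prop:jensen}]
The argument is pathwise, on the event in Assumption \ref{as:process}. We restrict to $\{z:\ell(Q,z)<\infty\}$, which has full measure under each $D_t$. On this set, define
\[
\bar x=\ell(\bar g,\cdot)-\ell(Q,\cdot),\qquad x_t=\ell(g_t,\cdot)-\ell(Q,\cdot),\qquad r_t=e^{\bar x-x_t}.
\]
Note that $L(\bar g)<\infty$. For $0<s\le1/2$, exp-concavity gives
\[
\ln(1+s(r_t-1))\le\ell(\bar g,\cdot)-\ell((1-s)\bar g+sg_t,\cdot).
\]
The points $(1-s)\bar g+sg_t$ have $\alpha$-average $\bar g$, and $L$ is convex. Hence
\[
\sum_t\alpha_t\int\frac{\ln(1+s(r_t-1))}{s}\,dD_t\le\frac1s\Big(L(\bar g)-\sum_t\alpha_tL((1-s)\bar g+sg_t)\Big)\le0.
\]
The integrands are at least $-2\ln2$, and they increase to $r_t-1$ as $s\downarrow0$. By monotone convergence, $\sum_t\alpha_t\int(r_t-1)\,dD_t\le0$.

Now $\bar x+1-r_t\le x_t$, because $e^y\ge1+y$. Also $\bar x+1-r_t\le b$, by hypothesis. Integrate $\bar x+1-r_t\le\min\{b,x_t\}$ against $\alpha_tD_t$ and sum over $t$.
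\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:tradeoff}]
Let $K=\KL(Q\|P_0)$. We again restrict to $\{z:\ell(Q,z)<\infty\}$. This set almost surely contains all the samples, and \eqref{eq:sup} is trivial outside it. Each $\mu_t$ dominates a positive multiple of $P_0$. By \eqref{eq:dv}, the denominators in Algorithm \ref{alg:prop} are thus positive, and the following quantities are finite:
\[
x_t=\ell(g_t,\cdot)-\ell(Q,\cdot),\qquad S_t=\sum_{s\le t}\psi(x_s(Z_s)),\qquad S_0=0.
\]

\emph{Step 1: the weights.} The definition of $\mu_t$ gives $\sum_j\eta_j\int(\rho_t-1)\,dW_t(\cdot,j)=0$, so every $W_t$ has total mass one. The normalizer of $\mu_t$ is then at most $\eta_1$, and $\mu_t\ge2^{1-j}W_t(\cdot,j)$ for all $j$. We define $\mu_{m+1}$ in the same way as the other $\mu_t$.

For $\eta\le1/2$, concavity in $\eta$ gives $\ln(1-\eta+\eta\rho)\ge\eta\psi(\ln\rho)$. By \eqref{eq:dv}, $\E_{Q(h)}\ln\rho_t(h)\ge x_t(Z_t)$. As $\psi$ is convex and increasing, it follows that
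\[
\E_{Q(h)}\ln(1-\eta_j+\eta_j\rho_t(h))\ge\eta_j\psi(x_t(Z_t)).
\]
Therefore, for all $j\ge1$ and $1\le t\le m+1$,
\begin{equation}\label{eq:klt}
0\le\KL(Q\|\mu_t)=K-\E_Q\ln\frac{d\mu_t}{dP_0}\le K+(2j-1)\ln2-\eta_jS_{t-1}.
\end{equation}
The case $j=1$ shows that $d_t:=2u\kappa-S_t\ge0$. Let $\bar d=\frac1m\sum_{t=1}^md_t$. Summation by parts gives
\begin{equation}\label{eq:credit}
\sum_tc_t\psi(x_t(Z_t))=\frac1m\sum_{t=1}^mS_t=2u\kappa-\bar d.
\end{equation}
Let $J$ be the least $j\ge1$ with $\bar d\le2^ju\kappa$. Then $\eta_J\bar d\le\kappa$ and $\bar d\ge(2^{J-1}-1)u\kappa$.

\emph{Step 2: the worst-case loss.} Since $S_0=0$, $-S_t\le d_t$, $d_t\ge0$ and $c_t\le1$, we have $\sum_tc_t(-S_{t-1})/\Gamma\le2\bar d$. Convexity, \eqref{eq:dv} and \eqref{eq:klt} now give, for all $z$,
\[
\ell(\bar g,z)-\ell(Q,z)\le\sum_t\frac{c_t}{\Gamma}\KL(Q\|\mu_t)\le K+2J+2\eta_J\bar d\le3\kappa+2J-1\le5J\kappa-1.
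\]
This is \eqref{eq:sup}.

\emph{Step 3: the risk.} Fix $j\ge1$, and let $b=5j\kappa$ and $\lambda=1/(8b)$. Apply Lemma \ref{lem:mart} to $U_t=\exp(-\lambda c_t\psi(x_t(Z_t)))$, with $ju$ in place of $u$. By Lemma \ref{lem:psi}, $1-U_t\ge\lambda c_t\cl_b(x_t(Z_t))$. Together with \eqref{eq:credit}, this gives, with probability at least $1-e^{-ju}$,
\begin{equation}\label{eq:levels}
\sum_tc_t\int\cl_{5j\kappa}(x_t)\,dD_t\le2u\kappa-\bar d+40j^2u\kappa.
\end{equation}
Since $\sum_je^{-ju}\le2e^{-u}$, this holds for all $j$ with the required probability. The case $j=20$ gives \eqref{eq:aux}. For $j=J$, Proposition \ref{prop:jensen} and \eqref{eq:sup} show that the left side of \eqref{eq:levels} is at least $\Gamma(L(\bar g)-L(Q))$. The lower bound on $\bar d$ then gives \eqref{eq:risk}.
\end{proof}

\section{Proofs of Monotonicity and Excess Risk Rates}
\subsection{Proofs of Theorem \ref{thm:moment} and Corollary \ref{cor:decomp}}
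\begin{proof}[\bf Proof of Theorem \ref{thm:moment}]
In epoch $k$, require \eqref{eq:propose} on the first block for all $\eta\in\mathcal G_k$. On the second block, require \eqref{eq:sound} and \eqref{eq:power} for all $\eta\in\mathcal G_k$ and all ordered pairs of distinct candidates. These are at most $k+2k^2(k+1)\le5k^3$ events. Their intersection $\mathcal E_k$ fails with probability at most $\delta/(2k^2)$. Thus all $\mathcal E_k$ hold with probability at least $1-\delta$, and almost surely all but finitely many hold. The analysis of epoch $k$ below uses only $\mathcal E_k$.

By \eqref{eq:sound}, each replacement strictly lowers the risk, which proves (i). There are only $k+1$ candidates, so no candidate beats the final incumbent $P$. By \eqref{eq:power}, for all $\eta,\eta'\in\mathcal G_k$,
\begin{equation}\label{eq:final}
L(P)-L(R_\eta)\le\frac{2\epsilon_0}{\eta'}+2(\eta')^{q-1}V(P,R_\eta)+2(2\eta')^{p-1},\qquad\epsilon_0:=\frac um.
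\end{equation}
Fix $Q$ and let $\epsilon=(\KL(Q\|\pi)+u)/m$. By \eqref{eq:propose},
\begin{equation}\label{eq:first}
L(R_\eta)-L(Q)\le\frac{2\epsilon}{\eta}+2\eta^{q-1}V(R_\eta,Q).
\end{equation}
For (ii), let $r=\epsilon^{1-1/q}$ with $q=\min\{p,2\}$. For (iii), let $d=\Delta(Q)$ and
\[
r=\sqrt{Bd^\beta\epsilon}+(B\epsilon)^{\frac1{2-\beta}}+\epsilon_0^{1-\frac1p}.
\]
We claim that $L(P)-L(Q)\le772r$ in both cases. Risks differ by at most one, so we may assume that $r<1$. In both cases, we then have $1/m\le\epsilon_0/r\le\epsilon/r\le1$ and $\epsilon_0^{1-1/p}\le r$. The grid $\mathcal G_k$ runs from $1/32$ down to $1/(32m)$, so it contains $\eta$ and $\eta'$ with
\[
\frac{\epsilon}{64r}<\eta\le\frac{\epsilon}{32r},\qquad\frac{\epsilon_0}{64r}<\eta'\le\frac{\epsilon_0}{32r}.
\]
The first terms on the right of \eqref{eq:final} and \eqref{eq:first} are then at most $128r$. For finite $p$, we have $(2\eta')^{p-1}\le(\epsilon_0/r)^{p-1}\le\epsilon_0^{1-1/p}\le r$. For $p=\infty$, this term is zero.

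\emph{Case (ii).} Here $V\equiv1$ and $\eta,\eta'\le\epsilon^{1/q}$. Both terms involving $V$ are at most $2r$. Adding \eqref{eq:final} and \eqref{eq:first} proves the claim.

\emph{Case (iii).} Let $v=B(d+r)^\beta$. Then $v\epsilon\le Bd^\beta\epsilon+Br^\beta\epsilon\le2r^2$. Let $s\ge r$, and suppose that $P'$ and $P''$ have excess risk at most $d+s$. Since $(d+s)/(d+r)\le s/r$, we have $V(P',P'')\le4vs/r$. Consequently,
\begin{equation}\label{eq:half}
2\max\{\eta,\eta'\}\,V(P',P'')\le\frac{v\epsilon s}{4r^2}\le\frac s2.
\end{equation}
Let $x=L(R_\eta)-L(Q)$. If $x\ge r$, then \eqref{eq:first} and \eqref{eq:half} with $s=x$ give $x\le128r+x/2$. So $x\le256r$ in all cases. Let $y=L(P)-L(Q)$. If $y\ge256r$, then \eqref{eq:final} and \eqref{eq:half} with $s=y$ give $y\le256r+128r+y/2+2r$. So $y\le772r$, as claimed.

Finally, if $k$ is the last epoch completed by time $n$, then $2^k\le n<8m$. The prior $\pi$ dominates half of each of its two components. By \eqref{eq:uk}, we get $\epsilon\le64\epsilon_n(Q)$ and $\epsilon_0\le56\Lambda_n/n$. This proves (ii) and (iii) for $n\ge2$. For $n=1$ they are trivial, since $\Lambda_1\ge1$.
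\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:decomp}]
Write $\epsilon=\epsilon_n(Q)$ and $d=\Delta(Q)$. We may assume that $\epsilon\le1\le C$. Then $(\Lambda_n/n)^{1-1/p}\le(B\epsilon)^{1/(2-\beta)}$. If $C\sqrt{Bd^\beta\epsilon}>\gamma d$, then $d^{2-\beta}\le C^2B\epsilon/\gamma^2$, and hence
\[
C\sqrt{Bd^\beta\epsilon}\le\gamma\left(\frac{C^2B\epsilon}{\gamma^2}\right)^{\frac1{2-\beta}}\le\frac{C^2}{\gamma}(B\epsilon)^{\frac1{2-\beta}}.
\]
Substituting into Theorem \ref{thm:moment}(iii) gives the result.
\end{proof}

\subsection{Intermediate Results for Exp-concave Losses}
The next two lemmas concern epoch $k$ of Algorithm \ref{alg:exp} and use its notation. We say that the test \emph{passes} if $\sup_\lambda F(\lambda)>2u$.

\begin{lemma}\label{lem:safe}
With probability at least $1-ke^{-u}$, we have $L(f_k)\le L(f)$.
\end{lemma}
\begin{proof}
We may assume that $L(f)<\infty$. Since $g_t$ is predictable, $\E_{t-1}Y_t=L(f)-L((f+g_t)/2)$. Apply Lemma \ref{lem:mart} to $U_t=1+2\lambda c_tY_t$ for each of the $k$ grid points $\lambda\in\{2^{-3},\dots,2^{-k-2}\}$. By the convexity of $L$, with the stated probability,
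\[
F(\lambda)\le u+2\lambda\Gamma\big(L(f)-L((f+\bar g)/2)\big)\quad\text{at every grid point}.
\]
It remains to show that if $F(\lambda)>2u$ for some $\lambda\le1/8$, then $F>u$ at some grid point. Let $\lambda_0=2^{-k-2}$.

If $\lambda\ge\lambda_0$, take a grid point $\lambda'\in[\lambda/2,\lambda]$. The function $F$ is concave with $F(0)=0$, so $F(\lambda')\ge F(\lambda)/2>u$.

If $\lambda<\lambda_0$, compare $F(\lambda)$ and $F(\lambda_0)$ term by term. A term with $Y_t\ge0$ does not decrease. A term with $Y_t<0$ is non-positive at $\lambda$, and is at least $\ln(1-2\lambda_0\ln2)\ge-4\lambda_0$ at $\lambda_0$. Since $4\lambda_0m\le1\le u$, we obtain $F(\lambda_0)>u$.
\end{proof}

\begin{lemma}\label{lem:stuck}
Let $Q$ and $\kappa$ be as in Theorem \ref{thm:tradeoff}. With probability at least $1-3e^{-u}$, the conclusions of that theorem hold together with the following implication. If $\ell(f,\cdot)\le\ell(Q,\cdot)+95\kappa$ and the test does not pass, then
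\[
L(f)\le L(Q)+18402\,u\kappa/\Gamma.
\]
\end{lemma}
\begin{proof}
The hypothesis on $f$ depends only on earlier data, so we may assume it. We restrict to $\{z:\ell(Q,z)<\infty\}$. Put $b=100\kappa$, $\lambda=1/(8b)$, and
\[
y_t=\ell(f,\cdot)-\ell(g_t,\cdot),\qquad x_t=\ell(g_t,\cdot)-\ell(Q,\cdot).
\]
Exp-concavity gives $2Y_t\ge\psi(y_t(Z_t))$. By Lemma \ref{lem:psi},
\[
U_t:=\frac1{1+2\lambda c_tY_t}\le1-\lambda c_t\cl_b(y_t(Z_t)).
\]
By Lemma \ref{lem:mart}, with probability at least $1-e^{-u}$,
\[
\sum_tc_t\int\cl_b(y_t)\,dD_t\le\frac{u+F(\lambda)}{\lambda}.
\]
If the test does not pass, the right side is at most $24bu=2400u\kappa$.

Next, we have the pointwise inequality
\[
\ell(f,\cdot)-\ell(Q,\cdot)=x_t+y_t\le\cl_b(x_t)+\cl_b(y_t).
\]
This is clear where $x_t,y_t\le b$. Elsewhere, the right side is at least $b-2\ge95\kappa$, and the hypothesis on $f$ applies. Integrate against $c_tD_t$, sum over $t$, and use \eqref{eq:aux}.
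\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}}
\begin{proof}
\emph{Comparators.} For each integer $\kappa\ge1$, let $Q_\kappa$ minimize $L(Q)$ subject to $\KL(Q\|P_0)\le\kappa-1$, and put $L_\kappa=L(Q_\kappa)$. A minimizer exists. Indeed, the feasible densities form a closed, convex and uniformly integrable subset of $L^1(P_0)$, which is weakly compact by the Dunford--Pettis theorem. The objective is weakly lower semicontinuous, being the supremum over $a$ of $\E_{Q(h)}[\min\{L(h),a\}]$.

From now on, $\kappa$ ranges over the integers with $L_\kappa<\infty$. If there are none, the oracle inequality is vacuous, and Lemma \ref{lem:safe} with a union bound proves the theorem.

Set $\epsilon_0=2$ and $\epsilon_k=2u_k(2/3)^k$ for $k\ge1$. In epoch $k$, we have $(3/2)^k/2\le\Gamma\le(3/2)^k$. Hence
\begin{equation}\label{eq:eps}
\epsilon_k/2\le u_k/\Gamma\le\epsilon_k,\qquad\epsilon_{k-1}\le\tfrac32\epsilon_k.
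\end{equation}
Let $C_1=20000$, and let $\kappa_k$ minimize $L_\kappa+C_1\kappa\epsilon_k$. The minimum is attained because $L_\kappa\ge0$. None of these choices depends on the data.

\emph{The good event.} In epoch $k$, require the conclusion of Lemma \ref{lem:safe}. Also require that of Lemma \ref{lem:stuck} for every pair $(Q_\kappa,\kappa)$ with $\kappa\le k$ or $\kappa=\kappa_k$. The total failure probability is at most
\[
\sum_{k\ge1}\big(k+3(k+1)\big)e^{-u_k}\le\frac{7\delta}{10}\sum_{k\ge1}k^{-4}<\delta.
\]
On the good event, the risks $L(f_k)$ are non-increasing.

\emph{The invariants.} We show by induction on $k$ that, for every $\kappa$,
\begin{align}
&L(f_k)\le L_\kappa+C_1\kappa\epsilon_k,\label{eq:I}\\
&L(f_k)\le L_\kappa\quad\text{or}\quad\ell(f_k,\cdot)\le\ell(Q_\kappa,\cdot)+95\kappa.\label{eq:II}
\end{align}
By \eqref{eq:dv}, $\ell(f_0,\cdot)\le\ell(Q_\kappa,\cdot)+\kappa$. This proves both statements for $k=0$.

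Let $k\ge1$. Each epoch raises the incumbent's loss by at most $\ln2$ at any point, so $\ell(f_k,\cdot)\le\ell(Q_\kappa,\cdot)+\kappa+k$. This proves \eqref{eq:II} for $\kappa>k$. By the choice of $\kappa_k$, it suffices to prove \eqref{eq:I} for $\kappa=\kappa_k$. We may therefore assume that $\kappa\le k$ or $\kappa=\kappa_k$, so that Lemma \ref{lem:stuck} applies.

If $L(f_{k-1})\le L_\kappa$, both statements follow from monotonicity. Otherwise, the induction hypothesis gives $\ell(f_{k-1},\cdot)\le\ell(Q_\kappa,\cdot)+95\kappa$, and there are two cases.

\emph{Case 1: the test does not pass.} Then $f_k=f_{k-1}$, so \eqref{eq:II} persists. Lemma \ref{lem:stuck} and \eqref{eq:eps} give \eqref{eq:I}.

\emph{Case 2: the test passes.} Then $f_k=(f_{k-1}+\bar g)/2$. Let $J$ be as in Theorem \ref{thm:tradeoff}, and write $\Phi(J)=3+40J^2-2^{J-1}$. By convexity, the induction hypothesis, \eqref{eq:risk} and \eqref{eq:eps},
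\[
L(f_k)-L_\kappa\le15000\,\kappa\epsilon_k+\frac{\Phi(J)}2\cdot\frac{\kappa u_k}{\Gamma}.
\]
If $J\le19$, then $\Phi(J)\le4000$, which gives \eqref{eq:I}. Moreover, \eqref{eq:sup} gives $\ell(\bar g,\cdot)\le\ell(Q_\kappa,\cdot)+95\kappa$, so \eqref{eq:II} follows by convexity. If $J\ge20$, then $\Phi(J)\le-60000$. Since $u_k/\Gamma\ge\epsilon_k/2$, we get $L(f_k)\le L_\kappa$, which implies both statements. This completes the induction.

\emph{Conclusion.} Let $k\ge1$ be the last epoch completed by time $n\ge1$. Then $(3/2)^k/2\le n\le4.5\,(3/2)^k$, so \eqref{eq:uk} gives $\epsilon_k\le63\Lambda_n/n$. Given $Q$ with finite risk and finite KL divergence, take $\kappa=\lceil\KL(Q\|P_0)\rceil+1$. Then $L_\kappa\le L(Q)$ and $\kappa\le2(\KL(Q\|P_0)+1)$. Now \eqref{eq:I} proves the theorem with $C=126\,C_1$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}
\begin{proof}[\bf Proof of Theorem \ref{thm:price}(a)]
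Choose $\sigma$ so that $\A$, given $N-1$ zeros, puts mass at least $1/2$ on $-\sigma$. Define $a$, $\rho$ and $\theta$ by
\[
a=\frac1{8N},\qquad(1-\rho)^n=8\delta,\qquad\theta=\tfrac12\min\{a,\rho^{1-1/p}\}.
\]
Under the law $D$, let $Z=\sigma\theta/a$ with probability $a$, and $Z=0$ otherwise. Then $\E Z=\sigma\theta$, $|Z|\le1/2$ and $\E Z^2=\theta^2/a\le\theta$. So the $(1,1)$-Bernstein condition holds.

Let $D'$ be the mixture of $D$, with weight $1-\rho$, and the point mass at $-\sigma\rho^{-1/p}/2$, with weight $\rho$. Under $D'$, we have $\E|Z|^p\le2\cdot2^{-p}\le1$ and
\[
\sigma\E Z=(1-\rho)\theta-\rho^{1-1/p}/2<0.
\]
Let $E$ be the event that $\A(Z_{1:n})$ puts more mass on $\sigma$ than $\A(Z_{1:N-1})$ does. Under $D'$, this event violates monotonicity, so it has probability at most $\delta$. Since $(D')^n\ge(1-\rho)^nD^n$, it has probability at most $1/8$ under $D$.

Under $D$, the first $N-1$ samples are all zero with probability at least $7/8$. Hence, with probability at least $3/4$, the output at time $n$ has mass at least $1/2$ on $-\sigma$, and its excess risk is at least $\theta/2$. The stated bound follows from $\rho\ge\frac12\min\{1,\ln(1/(8\delta))/n\}$. For $p=1$, we have $\theta=a/2$ for every $n$.
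\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:price}(b)]
Let $\P^\theta$ be the law of i.i.d.\ signs with mean $\theta$. Choose $\sigma$ so that the event
\[
E=\{\A(Z_{1:N-1})\text{ puts mass at least }1/2\text{ on }-\sigma\}
\]
satisfies $\P^0(E)\ge1/2$. Let $\tau$ be the first $t\ge N$ at which the mass on $\sigma$ increases. For $\theta>0$, monotonicity gives $\P^{-\sigma\theta}(\tau\le n)\le\delta$. Letting $\theta\to0$ and then $n\to\infty$ gives $\P^0(\tau<\infty)\le\delta$.

Put $n_k=2^{k^2}$ and $\theta_k=\sqrt{\ln k/(2n_k)}$. The numbers $a_k=\P^0(n_{k-1}<\tau\le n_k)$ are summable, so $a_k\le1/k$ for infinitely many $k$. On $n$ samples, the likelihood ratio of $\P^{\pm\theta}$ to $\P^0$ has second moment $(1+\theta^2)^n$. For these $k$, the Cauchy--Schwarz inequality gives
\[
\P^{\sigma\theta_k}(n_{k-1}<\tau\le n_k)\le\big(a_k\sqrt k\big)^{1/2}\le k^{-1/4}.
\]
Also $n_{k-1}\theta_k^2\to0$, so the total variation distance between $\P^{\sigma\theta_k}$ and $\P^0$ on the first $n_{k-1}$ samples tends to zero. Along this subsequence,
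\[
\P^{\sigma\theta_k}(E,\ \tau>n_k)\ge\tfrac12-\delta-o(1),
\]
which eventually exceeds $1/4$. On this event, the excess risk at time $n_k$ is at least $\theta_k/2$. Since $\ln\ln n_k\le2\ln k$, the claim follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:logloss}]
Let $M_k=2^{2^k}$, $n_k=16^k$ and $\rho_k=\ln(k+1)/(2n_k)$ for $k\ge1$. Let $\cZ$ consist of a point $0$ and of the blocks $\{k\}\times\{1,\dots,M_k\}$. For $\theta\in\prod_k\{1,\dots,M_k\}$, let $D_\theta$ put mass $\rho_k$ on $(k,\theta_k)$ for each $k$, and the remaining mass on $0$. Its entropy is finite.

\emph{The prior.} Let $h_{\theta,k}$ agree with $D_\theta$ at $0$ and on the first $k$ blocks, and spread mass $\rho_j$ uniformly over each block $j>k$. It depends only on $\theta_1,\dots,\theta_k$. Give it prior mass $2^{-k}/(M_1\cdots M_k)$. The point mass $Q$ at $h_{\theta,k}$ satisfies
\[
n_k^{1/4}\ln2=\ln M_k\le\KL(Q\|P_0)\le3\ln M_k-1.
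\]
Successive terms of the sequence $\rho_j\ln M_j$ have ratio at most $1/5$. So, under $D_\theta$,
\begin{equation}\label{eq:comp}
L(Q)-L(D_\theta)=\sum_{j>k}\rho_j\ln M_j\le\tfrac14\rho_k\ln M_k.
\end{equation}

\emph{The learner's risk.} Replacing the output of $\A$ by its mean does not increase the risk. Let $f_k$ be this mean at time $n_k$, and let $a_k$ be its mass on block $k$. Suppose that
\begin{equation}\label{eq:miss}
f_k(k,\theta_k)\le a_k/\sqrt{M_k}.
\end{equation}
The difference $L(f_k)-L(D_\theta)$ is the sum over $\cZ$ of the non-negative terms $D_\theta\ln(D_\theta/f_k)-D_\theta+f_k$. Keeping only block $k$ gives
\[
L(f_k)-L(D_\theta)\ge\tfrac12\rho_k\ln M_k+\Big(\rho_k\ln\frac{\rho_k}{a_k}-\rho_k+a_k\Big)\ge\tfrac12\rho_k\ln M_k.
\]
Combining this with \eqref{eq:comp} and $\ln\ln n_k\le2\ln(k+1)$, we obtain
\[
L(f_k)-L(Q)\ge\frac{\ln(k+1)\ln M_k}{8n_k}\ge\frac{(\KL(Q\|P_0)+1)\ln\ln n_k}{48\,n_k}.
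\]

\emph{Condition \eqref{eq:miss} holds infinitely often.} Draw the coordinates of $\theta$ uniformly and independently. The block labels of the samples are independent of $\theta$. Let $E_k$ be the event that block $k$ is absent from the first $n_k$ samples. Then $\P(E_k)=(1-\rho_k)^{n_k}\ge1/(k+1)$. For $k<l$,
\[
\P(E_k\cap E_l)=(1-\rho_k-\rho_l)^{n_k}(1-\rho_l)^{n_l-n_k}\le\P(E_k)\P(E_l).
\]
The number of events among $E_1,\dots,E_K$ that occur thus has a diverging mean and a variance no larger than its mean. By Chebyshev's inequality, infinitely many $E_k$ occur almost surely.

Given $E_k$, the estimate $f_k$ is independent of $\theta_k$. At most $\sqrt{M_k}$ points of block $k$ have mass above $a_k/\sqrt{M_k}$. The probability that $E_k$ occurs and \eqref{eq:miss} fails is therefore at most $M_k^{-1/2}$, which is summable. By the Borel--Cantelli lemma, \eqref{eq:miss} almost surely holds for infinitely many $k$. By Fubini's theorem, this is also true for some fixed $\theta$.
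\end{proof}

\end{document}
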